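# THE ELASTIC NET IN GAUSSIAN ℓ¹ MINIMIZATION BEYOND EXACT RECOVERY: AN $n^{3/2}$ THRESHOLD AND A TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman and dual split Bregman methods replace $\|u\|_1$ by $\|u\|_1+\frac1{2\alpha}\|u\|^2$. We determine the effect of this replacement for an $m\times n$ Gaussian matrix with $m/n\to\delta\in(0,1)$ and an i.i.d. signal with a finite fifth moment, when the data contain Gaussian noise or the signal lies beyond the Donoho–Tanner transition. The smallest $\alpha$ for which the two minimizers coincide has order $n^{3/2}$, and we find its limit law. Throughout the range $1\ll\alpha\ll n^{3/2}$, their distance is asymptotic to $C\sqrt n\,\alpha^{-2/3}$ with an explicit constant $C$.

The proofs rest on the exact distribution of the optimal simplex tableau, which also determines the local convergence rates. The primal split Bregman method needs order $n^2$ iterations per digit for every step size. The optimally tuned dual method converges to the same minimizer with order $n$ iterations per digit.

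## 1. Introduction

Compressed sensing reconstructs a vector from an underdetermined system $Au=f$, with $A\in\mathbb R^{m\times n}$, by computing

$$\tilde u=\arg\min_u\|u\|_1\quad\text{subject to }Au=f.\tag{1.1}$$

Several fast solvers instead compute the elastic net solution

$$u_\alpha=\arg\min_u\|u\|_1+\frac1{2\alpha}\|u\|^2\quad\text{subject to }Au=f.\tag{1.2}$$

They rely on the fact that, if $\tilde u$ is unique, then $u_\alpha=\tilde u$ for all $\alpha$ above a finite threshold $\alpha^*$.

One such solver is the dual split Bregman method of Yang, Möller and Osher [18]. Their error estimate deteriorates as $\alpha$ grows, so the choice of $\alpha$ is central. They found that $\alpha=5$ works well when (1.1) recovers a sparse signal. When recovery failed, the two minimizers differed substantially [18, Table 2]. They argued that this case matters in applications, and their analysis suggests that the dual method has its main advantage when the solution is not very sparse.

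This leaves three questions. How large is $\alpha^*$ when there is no exact recovery? What is lost by taking $\alpha$ smaller? How fast are the two methods if both must converge to $\tilde u$?

We answer them for Gaussian matrices of proportional size and i.i.d. signals with a finite fifth moment. We assume that the noise level is fixed and positive, or that the signal is strictly beyond the Donoho–Tanner transition.

1. The ratio $\alpha^*/n^{3/2}$ has a nondegenerate limit law. Up to an explicit scale factor, this law is the same for all such signals, noise levels and aspect ratios.
2. For $1\ll\alpha\ll n^{3/2}$, the relative error of $u_\alpha$ decays like $\alpha^{-2/3}$, while the relative error in its $\ell^1$ norm decays like $\alpha^{-2}$. We compute both constants.
3. Near the solution, the primal method needs order $n^2$ iterations per digit. With the best $\alpha>\alpha^*$, the dual method needs order $n^{3/2}$ for a fixed penalty parameter and order $n$ for the best one.

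Section 2 reviews earlier work and Section 3 states the main theorem. We prove it in Section 4, compare the two algorithms in Section 5, and conclude in Section 6.

## 2. The elastic net in ℓ¹ minimization

### 2.1. Split Bregman methods

The primal split Bregman method ([9], [18, Algorithm 1]) is Douglas–Rachford splitting for (1.1). The dual method LB-SB [18, Algorithm 5], with penalty parameter $\lambda$, is Douglas–Rachford splitting for (1.2) with step $1/\lambda$.

Demanet and Zhang [4] computed the spectral radius $\varrho$ of the linearized iterations at a fixed point that avoids the kinks of the shrinkage. Let $\theta$ be the smallest principal angle between $\ker A$ and the coordinate subspace of the support of $\tilde u$. The primal method has $\varrho=\cos\theta$ for every step size. For the dual method with $\alpha>\alpha^*$ and $\theta\le\pi/4$,

$$\varrho=\sqrt{\frac{\lambda\alpha}{1+\lambda\alpha}}\cos\theta\quad\text{if }\lambda\alpha\ge\frac1{\sin2\theta},\qquad\min_\lambda\varrho=\frac1{1+\tan\theta}.\tag{2.1}$$

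To use these formulas one has to know $\theta$ and $\alpha^*$.

### 2.2. Exact regularization

The finiteness of $\alpha^*$ goes back to Mangasarian and Meyer [15]; see also [8, 19]. Lai and Yin [13] proved $\alpha^*\le10\|\tilde u\|_\infty$ for exact measurements of a sparse vector under a restricted isometry condition. For Gaussian matrices, Bruer, Tropp, Cevher and Becker [3] studied how the admissible regularization depends on the number of measurements. These two results concern recovery of the underlying signal.

For general linear programs, González-Sanz and Nutz [10] express the threshold through the geometry of the feasible polytope. Friedlander, Kubal, Plan and Scott [7] bound the probability of exactness for a fixed feasible set and a Gaussian cost vector. In (1.1) the feasible set is random. We know of no earlier result that gives the order of $\alpha^*$ or $\theta$ when recovery fails.

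### 2.3. Random linear programs

Message passing and Gordon's inequality [11, 17] describe the bulk of the entries of $\tilde u$. For noisy data, Li and Wei [14] obtained its error from the equations (3.1) below. Our Lemma 4.4 is a variant of these known results.

Bulk limits do not resolve our questions. The two $\ell^1$ norms differ by order $n/\alpha^2$, which falls below the usual $\sqrt n$ precision of a Gaussian comparison once $\alpha\gg n^{1/4}$. We therefore condition on the exact solution first, and apply Gordon's inequality only to a small part of the tableau.

Treating each candidate basis separately is classical in the average-case analysis of the simplex method [2]. The cubic relation that we find between excess cost and distance parallels the exponent 3 proposed by Aldous and Percus [1] for random matching and traveling salesman problems.

## 3. The laws for α

**Definition 3.1.** A *Gaussian problem* has data $f=Ax+\sigma\sqrt n\,\xi$, with $\sigma\ge0$ fixed and $m/n\to\delta\in(0,1)$. The entries of $A$ and $\xi$ are standard normal, those of $x$ are copies of a variable $X$ with $\mathbb E|X|^5<\infty$, and all entries are independent. The problem is *beyond exact recovery* if $\sigma>0$ or

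$$\delta<\delta_{DT}:=\inf_{t\ge0}\Big\{\mathbb P(X\ne0)(1+t^2)+\mathbb P(X=0)\,\mathbb E\operatorname{shrink}(Z,t)^2\Big\}.$$

Here $Z$ is standard normal and independent of $X$, and $\operatorname{shrink}(r,t)=\operatorname{sign}(r)(|r|-t)_+$. The number $\delta_{DT}$ is the Donoho–Tanner threshold [6]. The case $X=0$, $\sigma>0$ describes data independent of $A$.

For $\tau,\gamma>0$ put $U=\operatorname{shrink}(X+\tau Z,\gamma)$ and $H=U-X$, and consider

$$\mathbb P(U\ne0)=\delta,\qquad\sigma^2+\mathbb EH^2=\delta\tau^2.\tag{3.1}$$

**Lemma 3.2.** *Beyond exact recovery, (3.1) has a solution.*

*Proof.* Define $\gamma(\tau)$ by the first equation. The ratio $(\sigma^2+\mathbb EH^2)/\tau^2$ is then continuous in $\tau$. As $\tau\to\infty$ it tends to $\mathbb E\operatorname{shrink}(Z,t)^2$, where $\mathbb P(|Z|>t)=\delta$. This limit is smaller than $\mathbb E[Z\operatorname{shrink}(Z,t)]=\delta$.

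As $\tau\to0$ the ratio diverges if $\sigma>0$. If $\sigma=0$, apply Fatou's lemma along sequences on which $\gamma/\tau$ converges in $[0,\infty]$. The lower limit is at least $\delta_{DT}>\delta$. □

The solution is unique, as Lemma 4.4 will show. Let $\rho$ be the density of $|X+\tau Z|$ at $\gamma$. Put $V=U-\delta^{-1}\mathbb E|U|\operatorname{sign}U$, and define $\kappa>0$ by

$$\kappa^2=\mathbb EV^2+\frac{(\mathbb E[VH])^2}{\sigma^2+\mathbb E[X^2;U=0]+\delta^{-1}(\mathbb E[H\operatorname{sign}U])^2}.\tag{3.2}$$

We write $\Rightarrow$ for convergence in law, and $\sim$ if a ratio tends to one in probability. The symbol $\chi_\nu$ denotes a chi variable with $\nu$ degrees of freedom.

If $W$ is an $m\times m$ standard Wishart matrix with $m+2$ degrees of freedom, then $m\lambda_{\min}(W)\Rightarrow\Lambda$ for a random variable $\Lambda\in(0,\infty)$; see [16].

**Theorem 3.3.** *Consider a Gaussian problem beyond exact recovery. With probability tending to one, $\tilde u$ is unique and has exactly $m$ nonzero entries. Let $N$ be the set of its zero entries.*

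*(a) With a standard exponential variable $\mathcal E$ independent of $\chi_3$,*

$$\frac{\alpha^*}{n^{3/2}}\Rightarrow\frac{\rho\gamma\kappa}{\sqrt{2\pi}}\cdot\frac1{\chi_3\,\mathcal E}.$$

*(b) For every deterministic sequence $\alpha\to\infty$ with $\alpha=o(n^{3/2})$,*

$$\|u_\alpha-\tilde u\|\sim\sqrt m\,\Big(3\sqrt{\frac\pi2}\,\frac{\gamma^2\kappa^2}{\rho}\Big)^{1/3}\alpha^{-2/3},$$

$$\|(u_\alpha)_N\|\sim\frac{\gamma\kappa\sqrt n}{\alpha},\qquad\|u_\alpha\|_1-\|\tilde u\|_1\sim\frac{\gamma\kappa^2n}{2\alpha^2}.$$

*(c) The angle of Section 2.1 satisfies $m(n-m)\theta^2\Rightarrow\Lambda$.*

By (b), the spurious entries outside the support of $\tilde u$ carry a vanishing fraction of the error. Most of the error lies on the support.

## 4. Analysis of the minimizers

Throughout, $C$ denotes a constant depending only on the model, which may change from line to line. The letter $g$ denotes a standard Gaussian vector.

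### 4.1. Gaussian comparison and Bregman distances

We use the following form of the Gaussian min-max theorem.

**Theorem 4.1** ([11], [17, Theorem 3]). *Let $G$ be a standard Gaussian matrix with $M$ rows, and let $g$ and $\chi_M$ be independent. Call $z$ admissible if $\chi_M\|z\|\le\langle g,z\rangle$, and strictly admissible if the inequality is strict. For compact $\mathcal C$,*

$$\mathbb P(\mathcal C\text{ meets }\ker G)\le2\,\mathbb P(\mathcal C\text{ contains an admissible point}).$$

*If $\mathcal C$ is also convex, then*

$$\mathbb P(\mathcal C\text{ misses }\ker G)\le2\,\mathbb P(\mathcal C\text{ contains no strictly admissible point}).$$

The next lemma locates admissible points of nearly minimal energy.

**Lemma 4.2.** *Let $F$ be closed, proper and convex, let $v^*=\operatorname{prox}_F(\zeta)$, and put*

$$D_F(v)=F(v)-F(v^*)-\langle\zeta-v^*,v-v^*\rangle.$$

*Let $\beta>0$, and suppose that a vector $\phi$ satisfies*

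$$\|\phi\|\le C\beta,\qquad\langle\phi,v^*\rangle\ge\beta^2/C,\qquad|\langle\phi,v-v^*\rangle|\le D_F(v)\quad\text{for all }v.\tag{4.1}$$

*Let $0<\eta\le1$ and $\|z\|\le C\|v^*\|$. Assume that each of*

$$F(v)-F(v^*),\quad\langle\zeta-v^*,v^*+z-v\rangle,\quad\|v^*\|\|z\|-\langle\zeta,z\rangle,\quad\|z-v\|^2\tag{4.2}$$

*is at most $\eta\beta^2$. Then $F(v)\ge F(v^*)-2\eta\beta^2$, and there is a number $\mu$ with*

$$|\mu-1|\le C'\sqrt\eta,\qquad\|v-\mu v^*\|\le C'\sqrt\eta\,\beta,$$

*where $C'$ depends only on $C$.*

*Proof.* The first three quantities in (4.2) add up to

$$D_F(v)+\big(\|v^*\|\|z\|-\langle v^*,z\rangle\big).$$

Both summands are nonnegative. This gives the lower bound on $F(v)$, and shows that each summand is at most $3\eta\beta^2$. With $\mu=\|z\|/\|v^*\|$, the quantity $\|z-\mu v^*\|^2$ is $2\mu$ times the second summand, which bounds $\|v-\mu v^*\|$. The bound on $\mu$ follows from (4.1) and

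$$(\mu-1)\langle\phi,v^*\rangle=\langle\phi,v-v^*\rangle-\langle\phi,v-\mu v^*\rangle.\qquad\square$$

An $M\times M'$ matrix $Y$ has the *matrix $t_\nu$ law* if its density is proportional to $\det(I+YY^\top)^{-(\nu+M+M'-1)/2}$. We need the following standard facts [5, 12].

- **(T1)** In law, $Y=W^{-1/2}G$, where $G$ is standard Gaussian and $W$ is an independent Wishart matrix with $\nu+M-1$ degrees of freedom.
- **(T2)** Transposition, orthogonal transformations on either side, and passage to submatrices preserve the $t_\nu$ law. A single row or column has the law of $g/\chi_\nu$.
- **(T3)** Given a block $Y'$ of $j$ rows, the remaining rows are $Y''(I+Y'^\top Y')^{1/2}$ with an independent $t_{\nu+j}$ matrix $Y''$.
- **(T4)** If $[G_1,G_2]$ is standard Gaussian and $G_1$ is $M\times M$, then $G_1^{-1}G_2$ has law $t_1$. It has law $t_3$ if the measure is weighted by $(\det G_1)^2/M!$.

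Since $\mathbb E(\det G_1)^4=M!(M+2)!/2$, an event of probability $P$ has weighted probability at most $(M+2)\sqrt P$.

### 4.2. A general description of the optimal basis

As a linear program, (1.1) has an optimal basis. It consists of a set $B$ of $m$ indices and signs $s\in\{\pm1\}^B$. Write $N=\{1,\dots,n\}\setminus B$, give the column $\xi$ the index $0$, and put $n'=n-m+1$. Define

$$T=A_B^{-1}[\xi,A_N],\qquad w=(\sigma\sqrt n,x_N).$$

The primal solution and the dual certificate $p=A^\top A_B^{-\top}s$ are linear in the tableau $T$:

$$\tilde u_B-x_B=Tw,\qquad\bar p:=(p_0,p_N)=T^\top s.\tag{4.3}$$

Optimality means $s_i\tilde u_i\ge0$ on $B$ and $|p_j|\le1$ on $N$.

For each fixed $B$, the matrix $T$ has a density. Hence almost surely $|p_j|<1$ on $N$, and $\tilde u$ is unique. If $w\ne0$, then almost surely $\tilde u_B$ has no zero entry, so the optimal basis is unique as well.

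For $w\neq0$ put $\hat s=s/\sqrt m$, $\hat w=w/\|w\|$, and

$$a=\hat s^\top T\hat w,\qquad b=T^\top\hat s-a\hat w,\qquad c=T\hat w-a\hat s.$$

These are functions of $\mathcal S=(x,B,s,\tilde u,\bar p)$, and so are the matrices

$$T_0=a\hat s\hat w^\top+\hat sb^\top+c\hat w^\top+\frac{a\,cb^\top}{1+a^2},$$

$$L=\Big(I-\hat s\hat s^\top+\frac{cc^\top}{1+a^2}\Big)^{1/2},\qquad R=\Big(I-\hat w\hat w^\top+\frac{bb^\top}{1+a^2}\Big)^{1/2}.$$

**Theorem 4.3.** *Let $1<m<n$. On the event $w\ne0$, the optimal tableau can be written, on an enlarged probability space, as*

$$T=T_0+LYR,\tag{4.4}$$

*where $Y$ has law $t_3$ and is independent of $\mathcal S$.*

*Given $(x,B,s)$, the pair $(\tilde u_B,\bar p)$ lies on the hyperplane $\langle s,\tilde u_B-x_B\rangle=\langle\bar p,w\rangle$. On the part of this hyperplane where the optimality inequalities hold, its density is proportional to*

$$(1+a^2)\big(\|w\|^2+\|\tilde u_B-x_B\|^2\big)^{-(m+1)/2}\big(m+\|\bar p\|^2\big)^{-(n'+1)/2}.\tag{4.5}$$

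*Proof.* Fix $(x,B,s)$. Before conditioning on optimality, $T$ has density proportional to $\det(I+TT^\top)^{-(m+n')/2}$, by (T4).

Let $L_1$ and $R_1$ be the restrictions of $L$ and $R$ to $\hat s^\perp$ and $\hat w^\perp$. Write the block of $T$ between these subspaces as $\frac{a\,cb^\top}{1+a^2}+L_1Y_1R_1$. In the matrix $\begin{pmatrix}I&T\\-T^\top&I\end{pmatrix}$, eliminate the $2\times2$ block belonging to $\hat s$ and $\hat w$. This block has determinant $1+a^2$, and its Schur complement is

$$\begin{pmatrix}L_1^2&L_1Y_1R_1\\-R_1Y_1^\top L_1&R_1^2\end{pmatrix}.$$

Therefore

$$\det(I+TT^\top)=(1+a^2)\,(\det L_1)^2(\det R_1)^2\det(I+Y_1Y_1^\top).$$

The change of variables has Jacobian $(\det L_1)^{n'-1}(\det R_1)^{m-1}$, so the density factorizes. The matrix $Y_1$ has one row and one column fewer than $T$, and its density has the same exponent. It therefore has law $t_3$. It is independent of $(a,b,c)$, whose density is proportional to

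$$(1+a^2)(1+a^2+\|c\|^2)^{-(m+1)/2}(1+a^2+\|b\|^2)^{-(n'+1)/2}.$$

By (4.3), this is (4.5), and optimality depends only on $(a,b,c)$. Conditioning on optimality thus leaves the law of $Y_1$ unchanged. Finally, use (T2) to extend $Y_1$ by a row and a column, which $L$ and $R$ annihilate. □

We next determine the bulk of $\mathcal S$.

**Lemma 4.4.** *Let $(\tau,\gamma)$ solve (3.1). In probability, the empirical law of $(x_i,\tilde u_i)$ converges in the quadratic Wasserstein distance to the law of $(X,U)$. The empirical law of $\gamma p_i$ converges to the law of $X+\tau Z-U$.*

*Proof.* We apply Lemma 4.2 in $\mathbb R^{n+1}$, with $\zeta=\tau g$, $z=v$ and $\beta^2=n$. All statements hold with probability tending to one.

Let $F(v)=\gamma\sum_{i\ge1}|x_i+v_i|$ if $v_0=-\sigma\sqrt n$, and $F(v)=\infty$ otherwise. Its minimizer on $\ker[\xi,A]$ is $(-\sigma\sqrt n,\tilde u-x)$. We have $x_i+v_i^*=\operatorname{shrink}(x_i+\zeta_i,\gamma)$.

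By (3.1) and Gaussian integration by parts, each of $\|v^*\|^2$, $\langle\zeta,v^*\rangle$ and $\tau^2\chi_m^2$ equals $\delta\tau^2n+o(n)$. Also $F(v^*)=\gamma n\mathbb E|U|+o(n)$. If $\sigma>0$, condition (4.1) holds with $\phi=v_0^*e_0$. If $\sigma=0$, take $\phi_i=-\frac\gamma2\operatorname{sign}x_i$ where $|x_i+\zeta_i|\le\gamma/2$, and zero elsewhere.

Put
$$\mathcal C=\{v:\|v\|\le2\tau\sqrt m,\ F(v)\le n(\gamma\mathbb E|U|+\eta)\}.$$
Move the coordinates $i\ge1$ of $v^*$ a small fixed fraction of the way toward $\zeta$. The resulting $v$ lies in $\mathcal C$ and satisfies $\frac12(\tau^2\chi_m^2+\|v\|^2)<\langle\zeta,v\rangle$, so it is strictly admissible. By Lemma 4.2, every admissible point of $\mathcal C$ is within $C\sqrt{\eta n}$ of $v^*$.

Fix a small $\varepsilon>0$, and then take $\eta$ small. Theorem 4.1 shows that the kernel meets $\mathcal C$, and only in points for which the empirical law of $(x_i,x_i+v_i)$ is within $\varepsilon$ of the asserted limit. Such points satisfy the norm constraint strictly. By convexity, the minimizer is one of them.

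For the certificate, let $F(v)=-\sigma\sqrt n\,v_0-\sum_{i\ge1}x_iv_i$, restricted to $|v_i|\le\gamma$ for $i\ge1$. The vector $\gamma(p_0,p)$ lies in the row space of $[\xi,A]$, which is distributed as the kernel of a Gaussian matrix with $n'$ rows. Its energy is $-\gamma\|\tilde u\|_1$. Its norm is at most $C\sqrt n$, because $|p_0|\le\|\xi\|\|p\|/\sigma_{\min}(A)$.

Now $\|v^*\|^2$, $\langle\zeta,v^*\rangle$ and $\tau^2\chi_{n'}^2$ all equal $(1-\delta)\tau^2n+o(n)$, and $F(v^*)=-\gamma n\mathbb E|U|+o(n)$. Condition (4.1) holds with $\phi_0=0$ and $\phi_i=\operatorname{shrink}(x_i+\zeta_i,\gamma)$. Lemma 4.2 and the first part of Theorem 4.1 give the claim. □

Since $|B|=m$ and $\mathbb P(U\ne0)=\delta$, the convergence extends to the triples $(x_i,\tilde u_i,s_i\mathbf 1_{i\in B})$, with limit $(X,U,\operatorname{sign}U)$. The following therefore hold in probability.

- **(B1)** $\|w\|^2/n\to\sigma^2+\mathbb E[X^2;U=0]>0$. In particular $w\ne0$, which proves the first assertion of Theorem 3.3.
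- **(B2)** The quantities $a,b,c,T_0,L,R$ have norm at most $C$. The matrix $L-I$ is a bounded combination of $\hat s\hat s^\top$ and $cc^\top$, and $R-I$ is a bounded combination of $\hat w\hat w^\top$ and $bb^\top$.
- **(B3)** At indices $i\ge1$, the entries of $\hat s,\hat w,b,c$ and $\tilde u/\sqrt n$ have modulus at most $C(1+|x_i|+|\tilde u_i|)/\sqrt n$. These vectors have norm $o(1)$ uniformly on sets of $o(n)$ such indices.
- **(B4)** $\kappa_n:=\|L\tilde u_B\|/\sqrt n\to\kappa$.

We also need the nearly degenerate indices at every scale. Define the *gaps*
$$\Delta_i=|\tilde u_i|\quad(i\in B),\qquad\Delta_i=\gamma(1-|p_i|)\quad(i\in N).$$

**Lemma 4.5.** *Let $\psi:[0,\infty)\to[0,1]$ be measurable with $\psi(t)=O(t^{-2})$, and let $h\to0$. If $nh\to\infty$, then*

$$\frac1{nh}\sum_{i\in B}\psi(\Delta_i/h)\to\rho\int_0^\infty\psi$$

*in probability, and the same holds for $N$. If $nh\to r\in(0,\infty)$, then*

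$$\mathbb E\prod_{i\in N}\big(1-\psi(\Delta_i/h)\big)\to\exp\Big(-r\rho\int_0^\infty\psi\Big).$$

*Proof.* Fix a small $\varepsilon>0$. Put $S=\{i:\Delta_i<\varepsilon\}$ and $\Sigma=\sum_{i\in B\setminus S}(\Delta_i-\varepsilon)$. Condition on $x,B,s,S$, the signs of $p$, the entries of $\bar p$ outside $S$, and the ratios $(\Delta_i-\varepsilon)/\Sigma$ for $i\in B\setminus S$.

The remaining variables are $(\Delta_i)_{i\in S}\in(0,\varepsilon)^S$. The hyperplane equation makes $\Sigma$ an affine function of them, with $|\partial_i\Sigma|\le C(1+|x_i|)$. Their conditional density is proportional to (4.5) times $\Sigma_+^{|B\setminus S|-1}$.

With probability tending to one, the actual value of $\Sigma$ is at least $n\mathbb E|U|/2$. Over the cube it varies by at most $C\varepsilon n$. Hence $\Sigma\ge n/C$ and $\|\tilde u\|^2\le Cn$ on the whole cube, and
$$\big|\partial_i\|\tilde u_B-x_B\|^2\big|\le C(1+|x_i|).$$
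Together with (B1), this bounds the $i$th derivative of the logarithm of the density by $C_i:=C(1+|x_i|)$, with $C$ independent of $\varepsilon$.

A probability density $\varphi$ on $(0,\varepsilon)$ with $|\varphi'|\le C_i\varphi$ has total variation at most $C_i$, so $|\varphi-\varepsilon^{-1}|\le C_i$. Given any collection of the other gaps, the mean of $\psi(\Delta_i/h)$ therefore lies between the two numbers

$$h(\varepsilon^{-1}\pm C_i)\int_0^{\varepsilon/h}\psi.\tag{4.6}$$

By Lemma 4.4, both $|S\cap B|/(n\varepsilon)$ and $|S\cap N|/(n\varepsilon)$ converge to numbers that tend to $\rho$ as $\varepsilon\to0$. By Cauchy–Schwarz, $\sum_{i\in S}C_i\le C\sqrt\varepsilon\,n$. Indices outside $S$ contribute $o(nh)$ to the sums.

For the first claim, reveal the gaps one at a time. The conditional means are controlled by (4.6), and the martingale remainder has variance $O(nh)$. For the second claim, integrate the factors one at a time, using (4.6) and $h\max_iC_i\to0$. In both cases let $\varepsilon\to0$ at the end. □

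### 4.3. Analysis of the elastic net solutions

#### 4.3.1. The threshold

*Proof of Theorem 3.3(a).* We have $u_\alpha=\tilde u$ exactly when $A^\top y\in\partial\|\tilde u\|_1+\tilde u/\alpha$ for some $y$. The equations on $B$ determine $y$. Thus exactness is equivalent to

$$|p_j+q_j/\alpha|\le1\quad\text{for all }j\in N,\qquad q=T^\top\tilde u_B.\tag{4.7}$$

By (4.4) and (T2),
$$q=T_0^\top\tilde u_B+\kappa_n\sqrt n\,Rg/\chi_3,$$
where $g$, $\chi_3$ and $\mathcal S$ are independent. By (B2) and (B3),

$$\max_{j\in N}\big|q_j-\kappa_n\sqrt n\,g_j/\chi_3\big|=O_P\big(1+\max_j|x_j|\big)=o_P(\sqrt n).$$

Let $\alpha=tn^{3/2}$, condition on $\chi_3$, and put $h=\gamma\kappa/(t\chi_3n)$. Since $\max_{j\in N}|q_j|/\alpha\to0$, only the endpoint of $[-1,1]$ nearer to $p_j$ can be crossed. Absorb the sign of $p_j$ into $g_j$. Up to events of vanishing probability, (4.7) then lies between the two events

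$$(1\pm\varepsilon)(g_j\pm\varepsilon)\le\Delta_j/h\quad\text{for all }j\in N.$$

Apply the second part of Lemma 4.5 and let $\varepsilon\to0$. Since $\int_0^\infty\mathbb P(Z>r)\,dr=1/\sqrt{2\pi}$, we obtain

$$\mathbb P(\alpha^*\le tn^{3/2})\to\mathbb E\exp\Big(-\frac{\rho\gamma\kappa}{\sqrt{2\pi}\,t\chi_3}\Big).\qquad\square$$

#### 4.3.2. The two-thirds law

*Proof of Theorem 3.3(b).* Define

$$h^3=3\sqrt{\frac\pi2}\,\frac{\gamma^2\kappa^2}{\rho\alpha^2},\qquad k=n\rho h,\qquad\beta=\frac{\gamma\kappa_n\sqrt n}{\alpha},\qquad K=\min(k,1/h)^{1/4}.$$

The assumptions on $\alpha$ say precisely that $h\to0$ and $k\to\infty$. Since $\mathbb EZ_+^3=\sqrt{2/\pi}$, we have

$$\beta^2\sim\tfrac13kh^2\,\mathbb EZ_+^3.\tag{4.8}$$

By passing to subsequences, we may assume that (B1)–(B4) and the instances of Lemma 4.5 used below hold almost surely. We condition on $\mathcal S$.

For $d\in\ker A$ and $J\subset B$, put $\omega=\langle\tilde u,d\rangle/(\kappa_n\sqrt n)$ and

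$$D_i(d_i)=\gamma\big(|\tilde u_i+d_i|-p_i(\tilde u_i+d_i)\big)\ge0,\qquad F_J=\sum_{i\in J\cup N}D_i(d_i)+\beta\omega.$$

Since $\langle p,d\rangle=0$, the difference $u_\alpha-\tilde u$ minimizes

$$F_B+\frac{\gamma}{2\alpha}\|d\|^2\quad\text{over }d\in\ker A.\tag{4.9}$$

Let $J_0=\{i\in B:\Delta_i\le Kh\}$, so that $|J_0|\sim Kk$. We first study $F_J$ for sets $J_0\subset J\subset B$ with $|J|\le2|J_0|$. All estimates are uniform in $J$. With $M=|J|+1$,

$$k\ll M\le3k^{5/4},\qquad M/n\le CKh\to0.$$

*Step 1: the constraints.* The energy $F_J$ depends only on $v=(d_J,\omega,d_N)$. We pad $d_N$ with a zero at index $0$, and regard this as a constraint in $F_J$. Call $v$ *feasible* if it comes from some $d\in\ker A$.

Define $Q$ by $Qd_B=(d_J,\omega)$, and put $\Gamma=QL^2Q^\top$. By (B2)–(B4), the matrix $\Gamma-I$ has rank at most four and norm $o(1)$. The matrix $O=\Gamma^{-1/2}QL$ has orthonormal rows, so $Y'=OY$ has law $t_3$.

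The equation $Ad=0$ reads $d_B=-Td_N$. By (4.4), $v$ is feasible if and only if

$$z(v):=\Big(\Gamma^{-1/2}\big((d_J,\omega)+QT_0d_N\big),\ Rd_N\Big)\in\ker[I,Y'].$$

By (T4), this kernel is that of a Gaussian matrix with only $M$ rows, under the weighted measure.

Let $\Pi$ be the orthogonal projection onto the sum of the ranges of $\Gamma-I$ and of the map $v\mapsto z(v)-v$. It has bounded rank, and

$$\|z(v)-v\|\le o(1)\|\Pi v\|+C|\langle\hat w,d_N\rangle|+C|\langle b,d_N\rangle|.$$

For small fixed $\eta>0$, define the compact convex set

$$\mathcal C=\Big\{v:\ \|v\|\le2h\sqrt M,\quad|\omega|,\|d_N\|,\|\Pi v\|\le4\beta,\quad F_J(v)\le-(\tfrac12-\eta)\beta^2\Big\}.$$

On $\mathcal C$ we have $\sum D_i(d_i)\le4\beta^2$. There are $o(n)$ indices $j\in N$ with $\Delta_j\le h$ or $|x_j|>h^{-1/4}$. By (B3), they contribute $o(\beta)$ to the two inner products above. The other indices satisfy $|d_j|\le D_j(d_j)/h$, and contribute at most $Ch^{-5/4}n^{-1/2}\beta^2\le Ch^{1/4}\beta$. Since $z(v)-v$ lies in the range of $\Pi$, we get

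$$\|z(v)-v\|=o(\beta),\qquad\|z(v)\|^2=\|v\|^2+o(\beta^2)\qquad\text{on }\mathcal C.\tag{4.10}$$

*Step 2: the comparison point.* Let $v^*=\operatorname{prox}_{F_J}(hg)$. Its entries are

$$d_i^*=\operatorname{shrink}(\tilde u_i+\gamma p_i+hg_i,\gamma)-\tilde u_i,\qquad\omega^*=hg_\omega-\beta.$$

Put $g_i'=\operatorname{sign}(p_i)g_i$. Unless $h|g_i|>\gamma$,

$$\operatorname{sign}(p_i)\,d_i^*=\begin{cases}(hg_i'-\Delta_i)_+,&i\in N,\\ hg_i'+(-hg_i'-\Delta_i)_+,&i\in J.\end{cases}$$

The exceptional case changes the expectations below by $O(ne^{-1/(Ch^2)})=o(\beta^2)$.

The integrals over $t>0$ of $\mathbb E(Z-t)_+^2$, $\mathbb E[Z(Z-t)_+]$ and $t\,\mathbb E(Z-t)_+$ are respectively $\frac13$, $\frac12$ and $\frac16$ times $\mathbb EZ_+^3$. Lemma 4.5 and (4.8) therefore give, in expectation and up to $o(\beta^2)$,

$$\|d_N^*\|^2=\|d_J^*-hg_J\|^2=\beta^2,\qquad\sum_iD_i(d_i^*)=\tfrac12\beta^2,$$

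$$h\langle g_N,d_N^*\rangle=-h\langle g_J,d_J^*-hg_J\rangle=\tfrac32\beta^2.$$

Each summand has modulus at most $h^2g_i^2\mathbf 1_{h|g_i|>\Delta_i}$. By Lemma 4.5 and Rosenthal's inequality, these sums are within $h^2k^{3/4}$ of their means with probability $1-O(k^{-10})$. The same holds for $h^2\|g_J\|^2$ and $h^2\chi_M^2$, because $M\le3k^{5/4}$. With such probability we also have $|g_\omega|,\|\Pi g\|\le k^{1/4}$. It follows that

$$\|v^*\|^2,\quad h\langle g,v^*\rangle,\quad h^2\chi_M^2\quad\text{all equal}\quad h^2M+o(\beta^2),\tag{4.11}$$

$$F_J(v^*)=-\tfrac12\beta^2+o(\beta^2),\qquad\|\Pi v^*\|\le2\beta.\tag{4.12}$$

Indeed, $\|v^*-hg_J\|^2=3\beta^2+o(\beta^2)$, and the cross term in $\|v^*\|^2$ is $-3\beta^2+o(\beta^2)$. This cancellation is what determines $h$.

To verify (4.1), consider the indices $i\in J$ with $h\le\Delta_i\le2h$ and $-4\le g_i'\le-3$. Their number has order $k$, with probability $1-O(k^{-10})$. At each of them $d_i^*=-\tilde u_i$, and the contribution to the Bregman distance is at least $h|d_i-d_i^*|$. We can therefore take $\phi_i=-hs_i$ at these indices and zero elsewhere.

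*Step 3: the nearly minimal points of $F_J$.* Fix a small $\varepsilon>0$. We claim that, for every sufficiently small $\eta$, the following holds with probability tending to one. Feasible points with $F_J\le-(\frac12-\eta)\beta^2$ exist, and all of them satisfy

$$\Big|\frac{\|d_J\|}{h\sqrt M}-1\Big|<\varepsilon,\qquad\Big|\frac\omega\beta+1\Big|<\varepsilon,\qquad\Big|\frac{\|d_N\|}\beta-1\Big|<\varepsilon,\tag{4.13}$$

$$\|\Pi v\|<3\beta,\qquad F_J>-(\tfrac12+\varepsilon)\beta^2.\tag{4.14}$$

Work first on the event of Step 2. Replace $\omega^*$ in $v^*$ by $-(1-\eta/2)\beta$. The resulting $v$ lies in $\mathcal C$. By (4.10) and (4.11),

$$\tfrac12\big(h^2\chi_M^2+\|z(v)\|^2\big)-h\langle g,z(v)\rangle=-\tfrac12(\eta-\eta^2/4)\beta^2+o(\beta^2)<0,$$

so $z(v)$ is strictly admissible.

Conversely, suppose that $v\in\mathcal C$ and $z(v)$ is admissible. By (4.10)–(4.12), the first quantity in (4.2) is at most $2\eta\beta^2$, and the other three are at most $o(\beta^2)$. Lemma 4.2 gives (4.13) and (4.14).

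Apply Theorem 4.1 to $z(\mathcal C)$, and to the image of the compact subset of $\mathcal C$ on which (4.13) or (4.14) fails. The failure probabilities are $O(k^{-10})$. Under the weighted measure they are $O(Mk^{-5})=o(1)$. Thus $\mathcal C$ contains feasible points, and all of them satisfy (4.13) and (4.14).

These inequalities make every norm constraint in $\mathcal C$ strict. The feasible sublevel set is convex, so it cannot leave $\mathcal C$. This proves the claim.

*Step 4: the remaining coordinates.* Let $d^0\in\ker A$ minimize $F_{J_0}$, with $d^0_N$ chosen as a measurable function of $Y'$. Write $z=z(v)$ for the corresponding point. By Step 3,

$$F_{J_0}(d^0)\sim-\tfrac12\beta^2,\qquad\|z\|\sim h\sqrt M.$$

Conditionally on $Y'$, (T2) and (T3) give

$$d_B^0=\bar d+\frac{\|z\|}{\chi_{M+3}}L(I-O^\top O)g,\qquad\bar d=-T_0d_N^0-LO^\top Y'Rd_N^0,$$

with new independent variables $g$ and $\chi_{M+3}$. The scalar factor is asymptotic to $h$. The matrix $L(I-O^\top O)$ differs from $I$ by a bounded matrix of rank $o(n)$, and $\|\bar d\|\le Ch\sqrt M$. Hence

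$$\|d^0\|^2\sim mh^2.\tag{4.15}$$

We now show that the omitted terms are negligible:

$$\sum_{i\in B\setminus J_0}D_i(d_i^0)=o_P(nh^{7/2}).\tag{4.16}$$

For these indices,

$$D_i(d_i^0)\le2\gamma\big(|\bar d_i|-\Delta_i/2\big)_++2\gamma\big(|d_i^0-\bar d_i|-\Delta_i/2\big)_+.$$

We have $LO^\top=L^2Q^\top\Gamma^{-1/2}$. Outside $J_0$, the vector $\bar d$ is therefore a combination of $\hat s$, $c$ and $\tilde u_B/\sqrt n$, with coefficients at most $Ch\sqrt M$. Thus
$$|\bar d_i|\le Ch\sqrt{Kh}\,(1+|x_i|+\Delta_i).$$
Since $\Delta_i>Kh$, the first positive part is at most

$$\big(Ch\sqrt{Kh}\,|x_i|-Kh/4\big)_+\le Ch^{7/2}K^{-3/2}|x_i|^5.$$

These terms sum to $o(nh^{7/2})$.

Given the scalar factor, $d_i^0-\bar d_i$ is a centered Gaussian variable of variance at most $Ch^2$. By Lemma 4.5, the expected number of nonzero second terms is at most $Cke^{-K^2/C}$, and their expected sum is at most $Ckhe^{-K^2/C}$. If $K=k^{1/4}$, the first bound tends to zero. If $K=h^{-1/4}$, the second is $o(nh^{7/2})$. This proves (4.16).

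*Step 5: the full problem.* Let $d=u_\alpha-\tilde u$. By (4.9) and (4.16),

$$F_B(d)+\frac\gamma{2\alpha}\|d\|^2\le F_{J_0}(d^0)+\frac\gamma{2\alpha}\|d^0\|^2+o_P(nh^{7/2}).$$

On the other hand, $F_B(d)\ge F_{J_0}(d)\ge F_{J_0}(d^0)$. Now $1/\alpha$ has order $h^{3/2}$, and $nh^{7/2}=o(\beta^2)$. With (4.15) we obtain

$$\|d\|^2\le(1+o_P(1))mh^2,\qquad F_B(d)\sim-\tfrac12\beta^2.$$

Since $F_J\le F_B$, the vector $d$ belongs to the sublevel set of Step 3 for every $J$.

Taking $J=J_0$ gives $\|d_N\|\sim\beta$ and $\omega\sim-\beta$. Hence

$$\gamma\big(\|u_\alpha\|_1-\|\tilde u\|_1\big)=F_B(d)-\beta\omega\sim\tfrac12\beta^2.$$

These are the second and third assertions of (b).

It remains to bound $\|d\|$ from below. Split $B\setminus J_0$ into blocks $J'$ of size $|J_0|$ and a remainder of size $o(m)$. By Markov's inequality, the conclusion of Step 3 holds for $J=J_0\cup J'$ for all but an $o_P(1)$ fraction of the blocks. Subtracting the estimate for $J_0$, each such block satisfies

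$$\|d_{J'}\|^2\ge\big(2(1-\varepsilon)^2-(1+\varepsilon)^2-o(1)\big)h^2|J'|.$$

Sum over the blocks and let $\varepsilon\to0$. This gives $\|d\|^2\sim mh^2$, which is the first assertion. □

#### 4.3.3. The principal angle

*Proof of Theorem 3.3(c).* We have $\cot\theta=\|A_B^{-1}A_N\|$. By (T2), the product of $Y$ or $Y^\top$ with a fixed unit vector has norm $O_P(\sqrt n)$. Hence (4.4) and (B2) give

$$\cot\theta=\|Y\|+O_P(\sqrt n).$$

By (T1), write $Y=W^{-1/2}G$, where $W$ has $m+2$ degrees of freedom. Then $\mathbb E\operatorname{tr}W^{-1}=m$, and

$$\mathbb E\big[\|YY^\top-n'W^{-1}\|_F^2\,\big|\,W\big]\le2n'(\operatorname{tr}W^{-1})^2.$$

Thus $\|Y\|^2=n'/\lambda_{\min}(W)+O_P(n^{3/2})$, and $\cot^2\theta/(m(n-m))\Rightarrow1/\Lambda$. □

## 5. Comparison of the primal and dual methods

Define the *local iteration count* as $\mathcal K=1/\log(1/\varrho)$, with $\varrho$ as in Section 2.1. It is the number of iterations in which the slowest mode near the solution decays by a factor $e$.

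**Corollary 5.1.** *Consider a Gaussian problem beyond exact recovery.*

1. *For the primal split Bregman method with any step size,*
$$\frac{\mathcal K}{m(n-m)}\Rightarrow\frac2\Lambda.$$
2. *For the dual method with a fixed penalty parameter $\lambda$,*
$$\inf_{\alpha>\alpha^*}\frac{\mathcal K}{n^{3/2}}\Rightarrow\sqrt{\frac2\pi}\,\frac{\lambda\rho\gamma\kappa}{\chi_3\,\mathcal E}.$$
3. *For the dual method with any $\alpha>\alpha^*$ and the best $\lambda$ for the instance,*
$$\frac{\mathcal K}{\sqrt{m(n-m)}}\Rightarrow\frac1{\sqrt\Lambda}.$$

*Proof.* The certificate is unique, and the inequalities (4.7) are strict for $\alpha^*<\alpha\le\infty$. Each iteration therefore has a unique fixed point, which avoids the kinks of the shrinkage. The formulas of Section 2.1 apply.

In the first case $\mathcal K\sim2/\theta^2$, and in the third $\mathcal K\sim1/\theta$. Theorem 3.3(c) gives both limits.

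In the second case, Theorem 3.3 shows that $\lambda\alpha^*\sin2\theta\to\infty$. By (2.1),

$$\frac1{\mathcal K}=\frac12\log\Big(1+\frac1{\lambda\alpha}\Big)-\log\cos\theta\qquad(\alpha>\alpha^*).$$

This decreases in $\alpha$, and $\alpha^*\theta^2\to0$. The infimum of $\mathcal K$ is thus asymptotic to $2\lambda\alpha^*$, and Theorem 3.3(a) applies. □

**Remarks:**

- The corollary confirms, for the local rates of the alternating algorithms, the expectation in [18] that the dual method is faster when the solution is not very sparse. The first and third limits do not depend on the signal or the noise level. The corollary does not bound the time needed to reach the local regime.
- The rule $\alpha=10\|\tilde u\|_\infty$ does not give exactness at any fixed positive noise level. Lemma 4.4 implies $\|\tilde u\|_\infty=o_P(\sqrt n)$, so the rule falls short of $\alpha^*$ by more than a factor $n$.
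- In the range of Theorem 3.3(b), one more correct digit of $\tilde u$ requires multiplying $\alpha$ by $10^{3/2}$. The same change gives three more digits of $\|\tilde u\|_1$. Agreement of the $\ell^1$ norms is therefore a weak test of agreement of the minimizers.

## 6. Conclusion

For Gaussian problems beyond exact recovery, we have described how the elastic net solution approaches the $\ell^1$ minimizer. Their relative distance decays like $\alpha^{-2/3}$ for $1\ll\alpha\ll n^{3/2}$, and it vanishes at a random threshold of order $n^{3/2}$ with an explicit law. The optimal tableau is an explicit low-rank modification of an independent matrix $t_3$ variable. This accounts for both laws, and for the local iteration counts $n^2$, $n^{3/2}$ and $n$ of the split Bregman methods.

Our proofs use Gaussian invariance, and they exclude the Donoho–Tanner transition itself. It remains open whether the same laws hold for other matrix ensembles, and whether the dual method keeps its advantage during the initial phase of the iteration.

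## References

1. D. Aldous and A. G. Percus, *Scaling and universality in continuous length combinatorial optimization*, Proc. Natl. Acad. Sci. USA **100** (2003).
2. K. H. Borgwardt, *The simplex method: a probabilistic analysis*, Springer, 1987.
3. J. J. Bruer, J. A. Tropp, V. Cevher, and S. R. Becker, *Time–data tradeoffs by aggressive smoothing*, Advances in Neural Information Processing Systems, 2014.
4. L. Demanet and X. Zhang, *Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit*, Math. Comp. **85** (2016); arXiv:1301.0542.
5. J. M. Dickey, *Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution*, Ann. Math. Statist. **38** (1967).
6. D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. **22** (2009).
7. M. P. Friedlander, S. Kubal, Y. Plan, and M. S. Scott, *Average-case thresholds for exact regularization of linear programs*, arXiv:2510.13083.
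8. M. P. Friedlander and P. Tseng, *Exact regularization of convex programs*, SIAM J. Optim. **18** (2007).
9. T. Goldstein and S. Osher, *The split Bregman method for L1-regularized problems*, SIAM J. Imaging Sci. **2** (2009).
10. A. González-Sanz and M. Nutz, *Quantitative convergence of quadratically regularized linear programs*, arXiv:2408.04088.
11. Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. **1317**, Springer, 1988.
12. A. K. Gupta and D. K. Nagar, *Matrix variate distributions*, Chapman & Hall/CRC, 2000.
13. M.-J. Lai and W. Yin, *Augmented ℓ₁ and nuclear-norm models with a globally linearly convergent algorithm*, SIAM J. Imaging Sci. **6** (2013).
14. Y. Li and Y. Wei, *Minimum ℓ₁-norm interpolators: precise asymptotics and multiple descent*, arXiv:2110.09502.
15. O. L. Mangasarian and R. R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim. **17** (1979).
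16. J. A. Ramírez and B. Rider, *Diffusion at the random matrix hard edge*, Comm. Math. Phys. **288** (2009).
17. C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Conference on Learning Theory, 2015.
18. Y. Yang, M. Möller, and S. Osher, *A dual split Bregman method for fast ℓ¹ minimization*, Math. Comp. **82** (2013).
19. W. Yin, *Analysis and generalizations of the linearized Bregman method*, SIAM J. Imaging Sci. **3** (2010).
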